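# On the Exact Form of Score Smoothing under Weight Decay and Its Effect on Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can generate new data only if its learned score differs from the empirical score. Chen (2026) modeled this difference by minimizing the weight norm of a two-layer ReLU network subject to a score matching loss of at most $\epsilon$. For equally spaced data on a line and $\epsilon<0.015$, that work gave an estimator within a factor $1+8\sqrt\epsilon$ of optimal. We solve this variational problem at small noise. In one dimension, for any spacing, any weights and every $\epsilon\in(0,1)$, the minimizer is unique and has at most $2(n-1)$ neurons, and we determine its cost and slopes asymptotically. Unlike the earlier estimator, it weakens the score at the training points themselves. For equally weighted data, its denoising dynamics therefore reproduces each interior training point with probability zero, whereas the earlier estimator returns an exact training point more than 94% of the time. For an arbitrary finite training set in any dimension, with the true weight-decay cost, we reduce the small-noise limit to a finite-dimensional convex program. For collinear data and Cartesian grids, we also identify the minimizer and the distribution it generates.

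## 1 Introduction

Score-based diffusion models (Song et al., 2021) are trained to fit the *empirical score function* (ESF) of a noised training set. A perfect fit returns only training points. What the model creates is thus decided by the error that the neural network (NN) makes.

Chen (2026) proposed a tractable model of this error: among all two-layer ReLU networks with score matching loss below $\epsilon$, take the one of least weight norm. The main theorem there shows that an explicit piecewise linear function, the *Smoothed PL-ESF*, is nearly optimal for equally spaced data in one dimension. Near-optimality leaves open what the minimizer is and whether it generates the same samples. Unequal spacing and the true network cost in higher dimensions were also left open. Our contributions are the following.

1. **The minimizer in one dimension** (Theorem 1). We treat any spacing, any weights and the whole nontrivial range of $\epsilon$. We also give an explicit estimator whose optimality ratio tends to $1$, in place of $1+8\sqrt\epsilon$.
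2. **The distribution it generates** (Theorem 2). For equally weighted data, and under a condition on the endpoints otherwise, there are no atoms at interior training points. The mass within distance $r$ of such a point is $r^{m+o(1)}$, with an explicit exponent $m\approx\sqrt\epsilon$.
3. **Arbitrary data in any dimension** (Theorems 3 and 4). Under the true weight-decay cost, we find the limiting optimal value and the local shape of every asymptotically optimal estimator. An estimator that denoises perfectly near the training points is never asymptotically optimal. On grids, the problem splits exactly into one-dimensional problems.

Section 2 sets up the problem. Sections 3–5 state the results and outline the arguments. Related works are discussed in Appendix A, and complete proofs are in Appendices B–F.

**Notations.** We write $\sigma=\sqrt t$ and $\ell_t=\sqrt{t\log(1/t)}$, and $\varphi$ is the standard Gaussian density. Asymptotic notation refers to $t\to0$ unless stated otherwise. Constants $c,C>0$ may depend on the weighted training set, the dimension and $\epsilon$.

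## 2 Background

Let $S=\{y_1,\dots,y_n\}\subset\mathbb R^d$ consist of $n\ge2$ distinct points, with weights $q_k>0$ summing to one. Unequal weights model repeated examples. Let $Y$ equal $y_k$ with probability $q_k$, let $U$ be an independent standard Gaussian vector, and let $p_t$ be the density of $X=Y+\sigma U$. The ESF and the score matching loss are
$$
\nabla\log p_t(x)=\frac{\hat x_t(x)-x}{t},\qquad L_t[f]=t\,\mathbb E\,|f(X)-\nabla\log p_t(X)|^2,
$$
where $\hat x_t(x)=\mathbb E[Y\mid X=x]$. Given score estimators $f_t$, samples are generated by solving
$$
\tfrac{d}{dt}x_t=-\tfrac12 f_t(x_t) \tag{1}
$$
backward in time.

Let $\mathcal F$ be the class of two-layer ReLU networks of finite or infinite width with a skip connection:
$$
f(x)=Ax+a_0+\int\big[(w\cdot x-b)_+-(-b)_+\big]\,d\mu(w,b).
$$
Here $\mu$ is a finite $\mathbb R^d$-valued measure on $\mathbb S^{d-1}\times\mathbb R$. Let $R[f]$ be the infimum of the total mass of $|\mu|$ over such representations, where $|\cdot|$ is the Euclidean norm. This is the cost induced by weight decay on both layers when the biases and the skip connection are not penalized. For $d=1$ it equals $|f''|(\mathbb R)$, the total variation of $f'$ (Savarese et al., 2019; Ongie et al., 2020). We study
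$$
r^*_{t,\epsilon}=\inf\{R[f]:\ f\in\mathcal F,\ L_t[f]\le\epsilon\}. \tag{2}
$$
We often describe $f$ through its *denoiser* $h(x)=x+tf(x)$, which satisfies $R[h]=tR[f]$.

The denoiser of the Smoothed PL-ESF equals $y_k$ within distance $\kappa\sqrt t$ of $y_k$ and is affine in between. Put $F(\kappa)=2\int_\kappa^\infty(u-\kappa)^2\varphi(u)\,du$. Proposition 1 of Chen (2026) concerns equally spaced, equally weighted data with $\epsilon<0.015$ and $F(\kappa)\le\epsilon$. It states that for small $t$ this estimator is feasible and costs less than $(1+8\sqrt\epsilon)\,r^*_{t,\epsilon}$. The constraint there is strict. This does not change the infimum, because we construct strictly feasible networks below and the problem is convex.

## 3 Optimal score smoothing in one dimension

Let $d=1$, $y_1<\dots<y_n$ and $\Delta_k=y_{k+1}-y_k$. Let $c_k$ count the neighbors of $y_k$, so that $c_1=c_n=1$ and $c_k=2$ otherwise. For $\epsilon\ge1$ the zero score is feasible and (2) is trivial. For $\epsilon\in(0,1)$, there is a unique $\lambda>0$ such that
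$$
m_k=\min\Big\{1,\frac{\lambda c_k}{q_k}\Big\}\quad\text{satisfies}\quad\sum_k q_km_k^2=\epsilon. \tag{3}
$$
Set $\rho(\epsilon)=\sum_kc_k(1-m_k)$.

**Theorem 1.** *Let $d=1$ and $\epsilon\in(0,1)$. The following hold for all sufficiently small $t$.*

1. *Problem (2) has a unique minimizer $f_t^*$. It is piecewise linear with at most $2(n-1)$ kinks, and $t\,r^*_{t,\epsilon}=\rho(\epsilon)+O(\ell_t)$.*
2. *Its denoiser $h_t$ satisfies $h_t(y_k)=y_k+o(\sqrt t)$. For each fixed $K$, we have $h_t'=m_k+o(1)$ uniformly on $|x-y_k|\le K\sqrt t$. On $[y_k+3\ell_t,\,y_{k+1}-3\ell_t]$, the function $h_t$ is affine with slope $1+O(\ell_t)$.*
3. *If all $m_k<1$, there are exactly $2(n-1)$ kinks, $y_k<x_k^+<x_{k+1}^-<y_{k+1}$, and*
$$
\frac{(x_k^+-y_k)^2}{t}=\log\frac{c_k^2\Delta_k^2}{8\pi t}+o(1),\qquad \frac{(y_{k+1}-x_{k+1}^-)^2}{t}=\log\frac{c_{k+1}^2\Delta_k^2}{8\pi t}+o(1).
$$
*In this case,*
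$$
t\,r^*_{t,\epsilon}=\rho(\epsilon)+(\Gamma+o(1))\,\ell_t,\qquad \Gamma=2\sum_{k<n}\frac{2-m_k-m_{k+1}}{\Delta_k}.
$$

**Outline of proof** (details in Appendix D). Giving the denoiser slope $m\in[0,1]$ near $y_k$ uses $q_km^2$ of the loss budget and saves $c_km$ in cost. Optimizing this trade-off gives (3). Every kink of the minimizer is a critical point of a dual function whose second derivative has the sign of $\hat x_t-h_t$. This difference has at most $2n-1$ zeros, so Rolle's theorem bounds the number of kinks. The same dual function locates them. $\square$

Near $y_k$, the optimal score is therefore asymptotically $1-m_k$ times the ESF. The proof also yields an explicit estimator. Let
$$
\tilde h_t(x)=y_k+(1-\sqrt t)\,m_k\,(x-y_k)\qquad\text{for }|x-y_k|\le\ell_t. \tag{4}
$$
Extend the first and last pieces to half-lines, and interpolate linearly elsewhere. For small $t$ the corresponding score is feasible, with optimality ratio $1+O(\ell_t)$. The ratio is $1+o(\ell_t)$ when all $m_k<1$.

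**Comparison with the Smoothed PL-ESF.** For equal weights and $\epsilon<1-\frac3{2n}$, all $m_k$ are less than $1$, and
$$
m_k=c_k\sqrt{\frac{n\epsilon}{4n-6}},\qquad \rho(\epsilon)=2(n-1)-\sqrt{n(4n-6)\epsilon}.
$$
The Smoothed PL-ESF has $tR\to2(n-1)$ for every $\kappa$. Its optimality ratio thus converges to $2(n-1)/\rho(\epsilon)>1$. A gap of order $\sqrt\epsilon$ is a property of that estimator, and no sharper analysis could remove it.

## 4 Effect on the denoising dynamics

We now run (1) with the exact minimizers $f^*_t$. As in Chen (2026), we start from the noised empirical distribution at a small time $t_0$.

**Theorem 2.** *Let $d=1$ and $\epsilon\in(0,1)$. Assume $m_1,m_n<1$, which always holds for equal weights. For all sufficiently small $t_0$, the solution of (1) with $f_t=f_t^*$ and $x_{t_0}\sim p_{t_0}$ converges as $t\to0$. The law $\nu$ of the limit has support $[y_1,y_n]$ and the following properties.*

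1. *On $(y_1,y_n)$, $\nu$ has a density. The density is bounded above and below by positive constants on each compact subset of $(y_1,y_n)\setminus S$.*
2. *For $1<k<n$, $\ \nu([y_k-r,y_k+r])=r^{m_k+o(1)}$ as $r\to0$.*
3. *The only atoms are $y_1$ and $y_n$. Their masses tend to $q_1/2$ and $q_n/2$ as $t_0\to0$.*

**Outline of proof** (details in Appendix E). In the variables $u=(x-y_k)/\sqrt t$ and $\tau=\frac12\log(1/t)$, the dynamics near $y_k$ is approximately $du/d\tau=m_ku$. Measured in units of the noise, each training point repels trajectories. On the other hand, a trajectory inside $[y_1,y_n]$ moves only $O(\ell_t)$ after time $t$. To end within $r$ of $y_k$, it must therefore stay near $y_k$ until $\sqrt t\approx r$. This has probability $r^{m_k+o(1)}$. $\square$

**Contrast with the Smoothed PL-ESF.** Under that estimator, every trajectory starting within $\kappa\sqrt{t_0}$ of $y_k$ ends exactly at $y_k$ (Chen, 2026, Proposition 3 and Appendix C). Since $F(1.9)>0.015$, the earlier theorem requires $\kappa>1.9$. Exact copies then have probability at least $\mathbb P(|U|\le1.9)>0.94$. For the true minimizer of the same problem, this probability tends to $1/n$ as $t_0\to0$, however small the fixed budget $\epsilon$ is.

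The exponents also quantify the effect of duplication. As long as $m_k<1$, it is inversely proportional to $q_k$, so samples concentrate more tightly around repeated examples.

## 5 Higher dimension: arbitrary data under the true weight-decay cost

For $d>1$, Proposition 4 of Chen (2026) treats collinear data and replaces the network cost by a surrogate. We keep the cost $R$ and allow any finite $S$. Let $d_S$ be the dimension of the affine hull of $S$. For $\epsilon\ge d_S$, the orthogonal projection onto this hull is a feasible denoiser of cost zero.

Call a finite network $h(x)=Ax+a_0+\sum_ja_j(w_j\cdot x-b_j)_+$ with $|w_j|=1$ *regular* if none of its hyperplanes meets $S$. Its *cost* is $\sum_j|a_j|$, and its *jet* is $(h(y_k),Dh(y_k))_{k\le n}$. For $v\in(\mathbb R^d)^n$ and $J\in(\mathbb R^{d\times d})^n$, let $N(v,J)$ be the infimum of the costs of regular networks with jet $(v,J)$. This is a seminorm on a finite-dimensional space. Writing $y=(y_k)_k$ and $\|J\|^2=\sum_kq_k\|J_k\|_F^2$, define
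$$
\rho(\epsilon)=\min\{N(y,J):\ \|J\|^2\le\epsilon\}. \tag{5}
$$
Appendix D shows that this agrees with Section 3 when $d=1$.

**Theorem 3.** *Let $S\subset\mathbb R^d$ be any finite weighted training set, and let $0<\epsilon<d_S$. Then $\rho(\epsilon)>0$, and (5) has a unique minimizer $J^*$, with $\|J^*\|^2=\epsilon$. Moreover:*

1. *For small $t$, $\ \rho(\epsilon)-C\sqrt t\le t\,r^*_{t,\epsilon}\le\rho(\epsilon)+C\ell_t$.*
2. *Suppose that $f_t\in\mathcal F$ satisfy $\limsup L_t[f_t]\le\epsilon$ and $\limsup tR[f_t]\le\rho(\epsilon)$. Then their denoisers satisfy*
$$
\frac{h_t(y_k+\sqrt t\,u)-y_k}{\sqrt t}\longrightarrow J_k^*u
$$
*for every $k$, both locally uniformly and in $L^2$ of the Gaussian measure.*
3. *If the denoiser of $f\in\mathcal F$ equals $y_k$ on some neighborhood of each $y_k$, then*
$$
tR[f]\ge\frac{\rho(\epsilon)}{1-\sqrt{\epsilon/d_S}}.
$$

**Outline of proof** (details in Appendix C). Convolving a denoiser with the noise does not increase its cost. The jet of the convolved function consists of Hermite coefficients of degree zero and one, and the loss controls these by Bessel's inequality. Conversely, any jet can be realized with all hyperplanes at distance $3\ell_t$ from the data, at extra cost $O(\ell_t)$. $\square$

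**Implication for denoising dynamics.** Call the training set a *grid* if the coordinates of $Y$ are independent in some orthonormal basis. Every collinear training set is a grid, and so is every equally weighted Cartesian product.

Order the coordinates so that, for $i\le d_S$, $Y_i$ takes $n_i\ge2$ values. Let $q_{ik}$ be their probabilities and $c_{ik}$ their neighbor counts. Define $m_{ik}=\min\{1,\lambda c_{ik}/q_{ik}\}$ and $\epsilon_i=\sum_kq_{ik}m_{ik}^2$, with a single $\lambda$ chosen so that $\sum_i\epsilon_i=\epsilon$.

**Theorem 4.** *Let the training set be a grid and let $\epsilon\in(0,1)$. For small $t$, problem (2) has a unique minimizer in $\mathcal F$, with denoiser*
$$
h_t(x)=(h_{1,t}(x_1),\dots,h_{d,t}(x_d)).
$$
*For $i>d_S$, $h_{i,t}$ is the constant $Y_i$. For $i\le d_S$, it is the optimal one-dimensional denoiser for $Y_i$ with a budget $\epsilon_{i,t}\to\epsilon_i$. It has at most $2(n_i-1)$ kinks and satisfies Theorem 1(2) with slopes $m_{ik}$.*

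*Suppose also that $m_{i1},m_{in_i}<1$ for all $i\le d_S$, which always holds for equal weights. Then for small $t_0$ the generated law is a product measure. Its first $d_S$ factors satisfy the conclusions of Theorem 2 with exponents $m_{ik}$, and the other factors are point masses at the constants $Y_i$.*

The proof is in Appendix F. The support of the generated law is exactly the convex hull of the grid, and its only atoms are the corners. For equal weights, their total mass again tends to $1/n$.

## 6 Conclusions and limitations

The minimum-norm score spends its loss budget on a nonzero denoiser Jacobian at the training points, for every training set. On lines and equally weighted grids, this replaces exact memorization at interior points by power-law concentration. Two estimators with nearly equal cost can thus generate very different distributions.

Our results concern global minimizers, one network per noise level, and small noise with the training set fixed. We do not analyze the training dynamics, and we report no experiments. When $t_0$ is small, most samples still lie close to the data, even though they are not copies. Beyond grids, Theorem 3 determines the limiting cost and local Jacobians, but the generated distribution remains open.

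## References

- G. Alain and Y. Bengio. What regularized auto-encoders learn from the data-generating distribution. *JMLR*, 2014.
- C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 1995.
- Z. Chen. On the interpolation effect of score smoothing in diffusion models. *ICLR*, 2026. arXiv:2502.19499.
- L. Del Grande, C. Brune and M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
- V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Foundations of Computational Mathematics*, 2015.
- T. Farghly, P. Potaptchik, S. Howard, G. Deligiannidis and J. Pidstrigach. Diffusion models and the manifold hypothesis: log-domain smoothing is geometry adaptive. 2025.
- E. Mammen and S. van de Geer. Locally adaptive regression splines. *Annals of Statistics*, 1997.
- G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
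- P. Savarese, I. Evron, D. Soudry and N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.
- C. Scarvelis, H. Sáez de Ocáriz Borde and J. Solomon. Closed-form diffusion models. *TMLR*, 2025. arXiv:2310.12395.
- Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- Y.-H. Wu, P. Marion, G. Biau and C. Boyer. Taking a big step: large learning rates in denoising score matching prevent memorization. *COLT*, 2025. arXiv:2502.03435.
- C. Zeno, G. Ongie, Y. Blumenfeld, N. Weinberger and D. Soudry. How do minimum-norm shallow denoisers look in function space? *NeurIPS*, 2023. arXiv:2311.06748.
- C. Zeno, H. Manor, G. Ongie, N. Weinberger, T. Michaeli and D. Soudry. When diffusion models memorize: inductive biases in probability flow of minimum-norm shallow neural nets. *ICML*, 2025. arXiv:2506.19031.

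## Appendix A. Related works

**Score smoothing and regularization.** Problem (2) is due to Chen (2026), whose lower bound follows the alternating slopes of a feasible function. Step 2 of Appendix D sharpens that argument. Wu et al. (2025) bound a weighted total variation of accurate one-dimensional scores from below, and deduce that large learning rates keep the learned score away from the ESF. Scarvelis et al. (2025) and Farghly et al. (2025) study smoothing by a prescribed kernel. To our knowledge, neither the minimizer of (2) nor its limiting value had been determined.

**Minimum-norm denoisers.** Zeno et al. (2023) minimize the same cost while requiring exact denoising on finitely many noisy samples or on balls around the data. They obtain closed forms in one dimension and for special configurations, and they prove a reduction to the data subspace. Zeno et al. (2025) analyze the resulting flows. Theorem 4 contains an analog of their result on collinear data, for the full Gaussian loss. Theorem 3(3) shows that exact denoising on balls is suboptimal by a constant factor at any fixed positive budget.

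**Techniques.** For a fixed smooth denoiser, the small-noise expansion of the loss into a reconstruction error and a squared Jacobian norm is classical (Bishop, 1995; Alain and Bengio, 2014). Our denoisers depend on $t$ and have kinks, so we use Bessel's inequality in its place. Locating kinks at the extrema of a dual function is standard for total variation penalties (Mammen and van de Geer, 1997; Duval and Peyré, 2015). Del Grande et al. (2026) apply dual certificates to shallow networks fitted to finitely many inputs. The loss in (2) involves a continuum of inputs, so finiteness of the number of kinks needs its own proof.

## Appendix B. Additional notations

We work with denoisers throughout, and write
$$
\mathcal L_t[h]=t^{-1}\mathbb E|h(X)-\hat x_t(X)|^2=L_t[f].
$$
For $h\in\mathcal F$, define
$$
g_k(u)=\frac{h(y_k+\sigma u)-y_k}{\sigma},\qquad \beta_k=\mathbb E\,g_k(U),\qquad J_k=\mathbb E\,Dg_k(U)=\mathbb E[g_k(U)U^\top].
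$$
The last equality is Gaussian integration by parts.

Let $e_t=t^{-1}\mathbb E|Y-\hat x_t(X)|^2$. The conditional mean is at least as accurate in mean square as the nearest training point, so $e_t=O(e^{-c/t})$. Bessel's inequality and the orthogonality property of conditional expectation give
$$
\sum_kq_k|\beta_k|^2+\|J\|^2\ \le\ \sum_kq_k\,\mathbb E|g_k(U)|^2\ =\ \mathcal L_t[h]+e_t. \tag{6}
$$
Differentiating the integral representation gives $\|Dh(x)-Dh(x')\|_{\rm op}\le R[h]$ almost everywhere. Hence
$$
\operatorname{Lip}(h)\le\|J_1\|_F+R[h]. \tag{7}
$$

## Appendix C. Proof of Theorem 3

We prove this theorem first, because the others use it. The *margin* of a regular network is $\min_{j,k}|w_j\cdot y_k-b_j|$. Let $T$ be the span of the differences $y_k-y_1$, and let $P$ be the orthogonal projection onto $T$.

**Lemma 5.**

*(a) $N$ is a finite seminorm, and is therefore Lipschitz. We have $N(y,J)=0$ if and only if all $J_k$ equal one matrix that acts as the identity on $T$.*

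*(b) For $h\in\mathcal F$ and $s>0$, the jet $(\mathbb E\,h(y_k+sU),\ \mathbb E\,Dh(y_k+sU))_k$ has seminorm at most $R[h]$.*

*(c) For $(v,J)$ in a bounded set and all small $\eta>0$, some regular network has jet $(v,J)$, margin at least $\eta$ and cost at most $N(v,J)+C\eta$.*

*Proof.* (a) Take a unit vector $w$ for which the numbers $w\cdot y_l$ are distinct. Consider $a\,\psi(w\cdot x)$, where $\psi$ is piecewise linear, affine near $w\cdot y_k$, and zero near the other $w\cdot y_l$. Sums of such functions realize any value and any Jacobian $aw^\top$ at $y_k$, with zero jet at the other points. The admissible $w$ span $\mathbb R^d$, so every jet is realized and $N$ is finite. Homogeneity and subadditivity are immediate.

If a network of cost $\eta$ has jet $(y,J)$, then $h(x)-J_1x$ is $\eta$-Lipschitz. Thus $\|J_k-J_1\|_{\rm op}\le\eta$ and $|(I-J_1)(y_k-y_1)|\le\eta|y_k-y_1|$. Letting $\eta\to0$ proves one direction. An affine map proves the other.

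(b) Write $d\mu=a\,d|\mu|$ with $|a|=1$. For each $(w,b)$ and almost every $u$, the function
$$
x\mapsto a\big[(w\cdot(x+su)-b)_+-(-b)_+\big]
$$
is a regular network of cost $1$. Up to the jet of an affine map, the jet in (b) is the integral of the jets of these networks against $|\mu|$ and the Gaussian law of $u$. Apply Jensen's inequality to $N$, and take the infimum over $\mu$.

(c) Start from a regular network with the given jet and cost at most $N(v,J)+\eta$. Its neurons induce sign patterns $s\in\{\pm1\}^n$ on $S$. For each of the finitely many realizable patterns, fix $(w_s,b_s)$ with $s_k(w_s\cdot y_k-b_s)\ge2$ for all $k$.

In each neuron with pattern $s$, replace $(w_j,b_j)$ by $(w_j+\eta w_s,\,b_j+\eta b_s)$. The patterns are unchanged, so the jet and the cost change by $O(\eta)$. After the weights are renormalized, the margin is at least $\eta$. Finally, fix regular networks whose jets form a basis, and add an $O(\eta)$ combination of them to restore the jet. Their margins exceed $\eta$ when $\eta$ is small. $\square$

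**The limit program.** A matrix that acts as the identity on $T$ has squared Frobenius norm at least $d_S>\epsilon$. So $\rho(\epsilon)>0$ by (a). Put $\mathbf P=(P,\dots,P)$, so that $N(y,\mathbf P)=0$. If a minimizer had $\|J\|^2<\epsilon$, moving it slightly toward $\mathbf P$ would lower $N$. The minimizers thus form a convex subset of a sphere, which must be a single point.

**Part 1.** For any $h\in\mathcal F$ with bounded loss, Lemma 5(a,b) and (6) give
$$
R[h]\ge N(y+\sigma\beta,J)\ge N(y,J)-C\sigma. \tag{8}
$$
If $h$ is feasible, then $J$ lies within $O(e_t)$ of the ball in (5). This proves the lower bound.

For the upper bound, apply Lemma 5(c) to the jet $(y,(1-\sigma)J^*)$ with $\eta=3\ell_t$. The resulting network costs at most $\rho(\epsilon)+C\ell_t$. It has $g_k(u)=(1-\sigma)J_k^*u$ for $|u|\le3\sqrt{\log(1/t)}$, and $|g_k(u)|\le C|u|$ everywhere. By (6) and the Gaussian tail bound, its loss is at most $(1-\sigma)^2\epsilon+O(t^4)<\epsilon$. In particular, a strictly feasible network exists.

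**Part 2.** By (6) and (8), every limit point of $J$ minimizes (5). So $J\to J^*$, and
$$
\sum_kq_k\mathbb E|g_k(U)-J_k^*U|^2=\mathcal L_t[h_t]+e_t-2\sum_kq_k\langle J_k,J_k^*\rangle_F+\epsilon\longrightarrow0.
$$
By (7), the $g_k$ are uniformly Lipschitz, so the convergence is also locally uniform.

**Part 3.** Letting $s\to0$ in Lemma 5(b) gives $R[h]\ge N(y,0)$. With $\theta=\sqrt{\epsilon/d_S}$, convexity gives $\rho(\epsilon)\le N(y,\theta\mathbf P)\le(1-\theta)N(y,0)$. $\square$

## Appendix D. Proof of Theorem 1

For use in Appendix F, Steps 1–5 allow a time-dependent budget $\epsilon_t\to\epsilon$. We write $h'$ for the right derivative, and set
$$
z_k=\tfrac12(y_k+y_{k+1}),\qquad M_k=[y_k+3\ell_t,\ y_{k+1}-3\ell_t].
$$

**Step 1: value, existence and uniqueness.** A regular network with jet $(y,J)$ has mean slope $1$ on $[y_k,y_{k+1}]$. Its derivative therefore varies by at least $|1-J_k|+|1-J_{k+1}|$ there. Placing kinks at $y_k+\eta$ and $y_{k+1}-\eta$ attains this bound as $\eta\to0$. Thus
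$$
N(y,J)=\sum_kc_k|1-J_k|.
$$
The vector $m$ in (3) is the unique minimizer of $N(y,J)+\|J\|^2/(2\lambda)$, and $\|m\|^2=\epsilon$. So $J^*=m$, and the two definitions of $\rho$ agree. Theorem 3(1) gives the value stated in part 1. Monotonicity in the budget and continuity of $\rho$ also give $t\,r^*_{t,\epsilon_t}\to\rho(\epsilon)>0$.

For fixed $t$, a minimizing sequence is uniformly Lipschitz and bounded at $y_1$, by (6) and (7). A subsequence converges locally uniformly. The loss converges by dominated convergence, and $|h''|(\mathbb R)$ is lower semicontinuous. So a minimizer exists.

Every minimizer uses the whole budget, since otherwise $(1-\eta)h$ would be feasible and cheaper for small $\eta$. The midpoint of two minimizers is again a minimizer, so strict convexity of the loss gives uniqueness. Denote the minimizer by $h=h_t$. By Theorem 3(2),
$$
g_k(u)\to m_ku\quad\text{locally uniformly and in }L^2(\varphi). \tag{9}
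$$
In particular, $h(y_k)=y_k+o(\sigma)$.

**Step 2: slopes.** Fix $K\ge1$ and let $G_k=(y_k+K\sigma,\,y_{k+1}-K\sigma)$. By (9), the mean slopes of $h$ on the first and last subintervals of $G_k$ of length $\sigma$ tend to $m_k$ and $m_{k+1}$. The mean slope between them tends to $1$. Therefore
$$
|h''|(G_k)\ge2-m_k-m_{k+1}-o(1).
$$
These lower bounds sum to $\rho(\epsilon)-o(1)$, while $R[h]\to\rho(\epsilon)$. So each is an equality up to $o(1)$, and $|h''|$ has mass $o(1)$ outside $\bigcup_kG_k$. Together with (9), this gives
$$
h'=m_k+o(1)\quad\text{uniformly on }|x-y_k|\le K\sigma. \tag{10}
$$
For $k=1$ and $k=n$, (10) also holds on the adjacent outer half-line.

Choose any $\xi_k\in G_k$ with $h'(\xi_k)\ge1-o(1)$. Let $x\in[y_k,\xi_k]$ and $\theta=h'(x)$. Up to $o(1)$, the variation of $h'$ on $[y_k,y_{k+1}]$ is at least each of
$$
(m_k-\theta)+(1-\theta)+(1-m_{k+1})\qquad\text{and}\qquad 2\theta-m_k-m_{k+1}.
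$$
This variation equals $2-m_k-m_{k+1}+o(1)$. With the symmetric argument on the left of $y_k$, we obtain
$$
m_k-o(1)\le h'\le1+o(1)\quad\text{uniformly on }[\xi_{k-1},\xi_k], \tag{11}
$$
where $\xi_0=-\infty$ and $\xi_n=\infty$.

**Step 3: the dual function.** The problem is convex and strictly feasible, and its value is positive. By the Lagrange multiplier theorem, $h$ minimizes $\frac12\mathcal L_t+\lambda_tR$ over $\mathcal F$ for some $\lambda_t>0$. Put
$$
\Lambda[\psi]=t^{-1}\mathbb E[(Y-h(X))\psi(X)],\qquad \Psi(b)=\Lambda[(\,\cdot-b)_+].
$$
The perturbations $h\pm\eta\psi$ and $(1\pm\eta)h$ give $|\Lambda[\psi]|\le\lambda_tR[\psi]$ and $\Lambda[h]=\lambda_tR[h]$. Thus $\Lambda$ vanishes on affine functions, $|\Psi|\le\lambda_t$, and $\int\Psi\,dh''=\lambda_t|h''|(\mathbb R)$.

It follows that $\Psi=\lambda_t$ on the support of the positive part of $h''$, and $\Psi=-\lambda_t$ on the support of its negative part. Every point of $\operatorname{supp}h''$ is therefore a global extremum of $\Psi$. Moreover, $\Psi\in C^2$ and
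$$
\Psi''=t^{-1}(\hat x_t-h)\,p_t,\qquad \Psi'(+\infty)=0,\qquad\Psi'(-\infty)=-\Lambda[1]=0.
$$

**Step 4: counting kinks.** Direct differentiation gives $\hat x_t'(x)=\operatorname{Var}(Y\mid X=x)/t$. Split $\mathbb R$ into the $n-1$ middle halves of the gaps and the $n$ remaining intervals.

On each remaining interval, the posterior gives mass $1-O(e^{-c/t})$ to one training point, so $\hat x_t'\to0$ uniformly. By (11), $h-\hat x_t$ is strictly increasing there and has at most one zero.

On each middle half, (11) and $h(y_k)\to y_k$ show that $h(x)$ stays at distance at least $c$ from $S$. At a zero of $h-\hat x_t$, the posterior variance is then at least $c^2$, so $\hat x_t'\ge c^2/t>\operatorname{Lip}(h)$. Every zero is thus a strict downward crossing, and there can be at most one.

Hence $\Psi''$ has at most $2n-1$ zeros. Since $\Psi'$ vanishes at $\pm\infty$, Rolle's theorem shows that it has at most $2n-2$ real zeros. These contain $\operatorname{supp}h''$, which completes part 1.

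**Step 5: no kinks in $M_k$.** Writing $u_l=(x-y_l)/\sigma$, we have
$$
\Psi''(x)=-t^{-1}\sum_lq_l\,g_l(u_l)\,\varphi(u_l). \tag{12}
$$
For $x\in[y_1,y_n]$ with $|x-y_l|\ge3\ell_t$, we have $g_l(u_l)=O(1/\sigma)$ and $\varphi(u_l)\le t^{9/2}$. So the $l$-th term is $O(t^3)$.

Suppose that $a\in M_k$ and $\Psi'(a)=0$. Taylor's formula, (12) and (9) give, uniformly in $a$,
$$
\Psi(y_{k+1})-\Psi(a)=q_{k+1}\int_{(a-y_{k+1})/\sigma}^0u\,g_{k+1}(u)\varphi(u)\,du+o(1)=\tfrac12q_{k+1}m_{k+1}+o(1).
$$
In the same way, $\Psi(y_k)-\Psi(a)=-\frac12q_km_k+o(1)$. So $a$ is not a global extremum, and $h$ is affine on $M_k$. Since $h$ is uniformly Lipschitz and $h(y_k)=y_k+o(\sigma)$, it follows that
$$
|h(x)-x|\le C\ell_t\ \text{ on }[y_1,y_n],\qquad |h'-1|\le C\ell_t\ \text{ on }M_k. \tag{13}
$$
This completes part 2. It also allows us to take $\xi_k=z_k$ in (11).

**Step 6: locating the kinks.** Now let the budget equal $\epsilon$, and assume that all $m_k<1$. By (10) and (13), there is a convex kink $x_k^+\in(y_k,y_k+3\ell_t)$ and a concave kink $x_{k+1}^-\in(y_{k+1}-3\ell_t,y_{k+1})$. By Step 4 there are no others. Also $\lambda_t\to\lambda$, because (9) and $q_km_k=\lambda c_k$ give
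$$
\lambda_tR[h]=\Lambda[h-\mathrm{id}]=\sum_kq_k\mathbb E\big[g_k(U)(U-g_k(U))\big]\to\sum_kq_km_k(1-m_k)=\lambda\rho(\epsilon).
$$

Put $\kappa=(x_k^+-y_k)/\sigma$. Since (10) holds for every $K$, we have $\kappa\to\infty$. For $u\ge\kappa$, the value $g_k(u)$ is positive and equals $(m_k+o(1))u+O(u-\kappa)$. We also have
$$
\int_\kappa^\infty u\varphi(u)\,du=\varphi(\kappa),\qquad \int_\kappa^\infty(u-\kappa)\varphi(u)\,du\le\varphi(\kappa)/\kappa^2.
$$
Integrating (12) from $x_k^+$, where $\Psi'$ vanishes, to $z_k$ therefore gives
$$
-\Psi'(z_k)=(q_km_k+o(1))\,\varphi(\kappa)/\sigma+o(1). \tag{14}
$$

On $[x_k^+,z_k]$, (12) gives $\Psi''\le O(t^3)$, and hence $\Psi'(z_k)-o(1)\le\Psi'\le o(1)$. By symmetry, the same bounds on $\Psi'$ hold on $[z_k,x_{k+1}^-]$. On $M_k$ we have $\Psi'=\Psi'(z_k)+o(1)$. Consequently,
$$
2\lambda_t=\Psi(x_k^+)-\Psi(x_{k+1}^-)=-(\Delta_k+o(1))\,\Psi'(z_k)+o(1).
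$$
Combined with (14), this yields $\varphi(\kappa)/\sigma\to2/(c_k\Delta_k)$. Taking logarithms gives the formula for $x_k^+$. Reflection gives the formula for $x_{k+1}^-$.

**Step 7: the second-order term.** Let $\alpha_k$ be the slope of $h$ at $y_k$, and let $s_k$ be its slope on $M_k$. Then $R[h]=2\sum_{k<n}s_k-\sum_kc_k\alpha_k$. By Step 6, each kink lies at distance $(1+o(1))\ell_t$ from its training point. Hence
$$
s_k=1+(2-m_k-m_{k+1}+o(1))\,\ell_t/\Delta_k.
$$
Step 6 also shows that $y_k+\sigma U$ falls beyond an adjacent kink with probability $O(\sigma)$, so $\alpha_k=J_k+O(\sigma)$. By Cauchy–Schwarz and (6),
$$
\sum_kc_kJ_k=\lambda^{-1}\sum_kq_km_kJ_k\le\lambda^{-1}\sqrt{\epsilon(\epsilon+e_t)}=\sum_kc_km_k+O(e_t).
$$
Since $\sigma=o(\ell_t)$, we get $R[h]\ge\rho(\epsilon)+(\Gamma+o(1))\ell_t$.

For the reverse inequality we use $\tilde h_t$ from (4). This computation does not require $m_k<1$. Adding the changes of slope gives $R[\tilde h_t]=\rho(\epsilon)+(\Gamma+o(1))\ell_t$. With $\kappa_0=\sqrt{\log(1/t)}$, the local profiles of $\tilde h_t$ are $(1-\sigma)m_ku+O((|u|-\kappa_0)_+)$. Moreover,
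$$
\mathbb E\big[|U|(|U|-\kappa_0)_+\big]=\mathbb P(|U|>\kappa_0)=o(\sigma).
$$
By (6), $\mathcal L_t[\tilde h_t]\le(1-\sigma)^2\epsilon+o(\sigma)<\epsilon$. This proves part 3 and the claims following (4). $\square$

## Appendix E. Proof of Theorem 2

**Step 1: the flow is well defined.** For small $t$, the minimizers $h_t$ are uniformly Lipschitz and bounded at $y_1$. We show that they depend continuously on $t$.

Let $t_j\to t>0$, and let $\bar h$ be a locally uniform limit of a subsequence of $h_{t_j}$. Then $\bar h$ is feasible at time $t$ by dominated convergence, and $R[\bar h]\le\limsup_j R[h_{t_j}]$. Let $h^\circ$ be strictly feasible at time $t$. For each $\eta\in(0,1)$, the function $(1-\eta)h_t+\eta h^\circ$ is feasible at time $t_j$ for large $j$. Thus $\limsup_j R[h_{t_j}]\le R[h_t]$, and uniqueness forces $\bar h=h_t$.

So (1) has unique solutions, and its flow maps between positive times are increasing homeomorphisms of $\mathbb R$. With $\tau=\frac12\log(1/t)$ and $u=(x-y_k)/\sigma$, the equation becomes
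$$
\frac{dx}{d\tau}=h_t(x)-x,\qquad \frac{du}{d\tau}=g_k(u). \tag{15}
$$
Let $W_k=[z_{k-1},z_k]$, with $z_0=-\infty$ and $z_n=\infty$. We take $t_0$ so small that, for all $t\le t_0$, we have $m_k/2\le h_t'\le2$ on $W_k$ and $g_k(-1)<0<g_k(1)$.

**Step 2: convergence.** Let $\Pi$ be the projection onto $[y_1,y_n]$. By (13), $\Pi(x_t)$ has speed at most $C\ell_t=C\sqrt{2\tau}\,e^{-\tau}$ in the variable $\tau$. It therefore has a limit $\phi(x_{t_0})$, and
$$
|\Pi(x_t)-\phi(x_{t_0})|\le C_0\ell_t\qquad(0<t\le t_0), \tag{16}
$$
with $C_0$ independent of $t_0$ and of the trajectory. We also take $(C_0+1)\ell_{t_0}<\min_k\Delta_k/2$. The convergence in (16) is uniform, so $\phi$ is continuous and nondecreasing.

For $x\ge y_n+\sigma$, (9) and (10) give $h_t(x)-x\le-\frac12(1-m_n)(x-y_n)$. A symmetric bound holds to the left of $y_1-\sigma$. Hence $x_t-\Pi(x_t)\to0$, and $x_t\to\phi(x_{t_0})$.

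**Step 3: the endpoints.** Let $\omega=\sup_{t\le t_0}4|g_n(0)|/m_n$, which tends to $0$ with $t_0$. Use the coordinate $u$ centered at $y_n$. If $x\in W_n$ and $|u|>\omega$, then $g_n(u)/u\ge m_n/4$.

A trajectory that starts with $u>\omega$ thus stays to the right of $y_n$, and its limit is $y_n$. Suppose that a trajectory starts with $u<-\omega$ and has limit $y_n$. By (16) it stays in $W_n$, so $u$ remains negative and $|u|$ grows exponentially in $\tau$. This contradicts the bound $|u|\le C_0\sqrt{2\tau}$ from (16). Therefore
$$
\mathbb P(x_{t_0}>y_n+\omega\sqrt{t_0})\le\nu(\{y_n\})\le\mathbb P(x_{t_0}\ge y_n-\omega\sqrt{t_0}).
$$
Both bounds are positive and tend to $q_n/2$. The argument for $y_1$ is the same. By continuity, $\phi$ maps onto $[y_1,y_n]$.

**Step 4: interior training points.** Fix $t_0$ and $1<k<n$. Let $I_r=\phi^{-1}([y_k-r,y_k+r])$, which is an interval. For two solutions $u<\bar u$ of (15), the derivative $\frac{d}{d\tau}\log(\bar u-u)$ is the mean of $h_t'$ between the two trajectories.

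For an upper bound on the length $|I_r|$, choose $t$ with $\sqrt t=r$. By (16), at every time $s\in[t,t_0]$, trajectories from $I_r$ lie within $(C_0+1)\ell_s$ of $y_k$, and hence in $W_k$. By (11), their separation in $u$ grows by a factor of at least $e^{(m_k-o(1))\tau}$. At time $t$ this separation is at most $C\sqrt\tau$. Since $\tau=\log(1/r)$, we get $|I_r|\le r^{m_k-o(1)}$.

For a lower bound, choose $t$ with $(C_0+1)\ell_t=r$, so that $\tau=(1+o(1))\log(1/r)$. By (16), every trajectory with $|u|\le1$ at time $t$ started in $I_r$. Since $g_k(-1)<0<g_k(1)$, it had $|u|\le1$ throughout $[t,t_0]$. By (10), separations between such trajectories grew by a factor of at most $e^{(m_k+o(1))\tau}$. At time $t$ these trajectories fill $[-1,1]$, so $|I_r|\ge r^{m_k+o(1)}$.

The density $p_{t_0}$ is bounded above and below by positive constants on $W_k$. This proves part 2, and in particular $\nu(\{y_k\})=0$.

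**Step 5: the density.** Let $B\subset(y_k,y_{k+1})$ be a compact interval. By Step 3, $\phi^{-1}(B)$ is a compact interval. By (16), all trajectories from it lie in $M_k$ once $t$ is below a threshold depending on $B$.

For two such trajectories, $\big|\frac d{d\tau}\log|\bar x-x|\big|$ is at most $1$ until this threshold is reached. Afterwards it is at most $C\ell_t$, by (13). These bounds are integrable in $\tau$, so $\phi:\phi^{-1}(B)\to B$ is bi-Lipschitz. Hence $\nu$ has a density on $B$ that is bounded above and below by positive constants. Together with Steps 3 and 4, this proves parts 1 and 3. $\square$

## Appendix F. Proof of Theorem 4

The cost and the loss are invariant under orthogonal changes of coordinates, so we work in the basis of the grid. The coordinates of $X$ are then independent, and the $i$-th coordinate of $\hat x_t$ depends only on $x_i$.

**Step 1: reduction to separable denoisers.** For $h\in\mathcal F$, put $\bar h_i(x_i)=\mathbb E[h_i(X)\mid X_i=x_i]$ and $\bar h(x)=(\bar h_i(x_i))_i$. Orthogonality gives
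$$
\mathcal L_t[h]=\mathcal L_t[\bar h]+t^{-1}\mathbb E|h(X)-\bar h(X)|^2,
$$
and $\mathcal L_t[\bar h]$ is the sum of the one-dimensional losses of the $\bar h_i$.

Averaging $(w\cdot x-b)_+$ over all coordinates except $x_i$ gives a convex function whose slopes lie between $0$ and $w_i$. Write $d\mu=a\,d|\mu|$ with $|a|=1$. Then
$$
\sum_iR[\bar h_i]\le\int\sum_i|a_i||w_i|\,d|\mu|\le\int d|\mu|
$$
by Cauchy–Schwarz. Hence $R[\bar h]\le\sum_iR[\bar h_i]\le R[h]$, with equality throughout when $h=\bar h$.

Problem (2) thus reduces to minimizing $\sum_iR[h_i]$ under a bound on the sum of the one-dimensional losses. A minimizer exists by the compactness argument in Step 1 of Appendix D. The optimal value is positive by Theorem 3, so the uniqueness argument of that step applies on all of $\mathcal F$.

For $i>d_S$, the constant $Y_i$ has zero loss and zero cost, so by uniqueness it is the $i$-th component. For $i\le d_S$, let $\epsilon_{i,t}$ be the loss of $h_{i,t}$. Then $h_{i,t}$ is optimal for this budget, since otherwise replacing it would lower the total cost.

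**Step 2: the budgets.** Let $J_{ik}$ be the averaged slopes of $h_{i,t}$, as in Appendix B. Compare $h_t$ with the feasible denoiser built from the one-dimensional minimizers with budgets $\epsilon_i$. By (8), (6) and Theorem 1(1),
$$
\sum_{i,k}c_{ik}|1-J_{ik}|\le\sum_{i,k}c_{ik}(1-m_{ik})+o(1),\qquad \sum_kq_{ik}J_{ik}^2\le\epsilon_{i,t}+o(1).
$$
We also have $\sum_i\epsilon_{i,t}\le\epsilon$. As in Step 1 of Appendix D, $(m_{ik})$ is the unique minimizer of $\sum_{i,k} c_{ik}|1-J_{ik}|$ subject to $\sum_{i,k} q_{ik}J_{ik}^2\le\epsilon$. So $J_{ik}\to m_{ik}$, and $\liminf\epsilon_{i,t}\ge\epsilon_i$. Since $\sum_i\epsilon_i=\epsilon$, we conclude that $\epsilon_{i,t}\to\epsilon_i\in(0,1)$. Steps 1–5 of Appendix D now apply to each component with $i\le d_S$.

**Step 3: the flow.** The continuity argument in Step 1 of Appendix E applies to the separable problem, with cost $\sum_iR[h_i]$. The dynamics (1) decouples across coordinates, and $p_{t_0}$ is a product measure.

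Steps 2–5 of Appendix E use only this continuity, the estimates (9)–(11) and (13), and the condition on the endpoint slopes. They therefore apply to each coordinate $i\le d_S$. For $i>d_S$, the distance to the constant $Y_i$ is multiplied by $\sqrt{t/t_0}$ and tends to zero. $\square$
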